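\documentclass[onecolumn,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\te}{\tilde{\epsilon}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}

\title{A Short Proof of the Risk Bounds for Discrimination-Free Pricing
with Privatized Sensitive Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrimination-free insurance premium can be learned from sensitive
attributes that have passed through randomized response. Zhang, Liu and Shi
proved two excess risk bounds for this task, one for a known noise rate and
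one for a noise rate estimated from the training data. Their proof of the
second treats the estimation of the noise rate and the sampling error by
separate concentration arguments, and connects them through an enlarged loss
class.

This paper shows that the two errors can be treated as one. Up to a choice of
sign, their sum is the supremum of an average of independent terms, one for
each block of data used to estimate the noise rate. A single elementary
exponential-moment calculation controls it. The proof needs no enlarged class,
no clipping and no inversion of posterior probabilities, and it quotes only
the inequalities of Jensen and Markov. Both theorems follow with smaller
bounds. For an unknown noise rate, one of the three error terms disappears.
\end{abstract}

{\it Keywords: Discrimination-free premium; Randomized response; Loss
correction; Excess risk; Rademacher complexity}

\section{Introduction}
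\label{sec:1}

Removing a protected characteristic from a pricing model does not remove its
influence, because other rating factors can stand in for it. The
discrimination-free premium of \citet{LRTW} corrects for this by fitting one
price for each protected group and averaging these prices with fixed weights.
The fitting step requires group labels, which an insurer may not be allowed
to hold.

\citet{ZLS}, hereafter ZLS, let a trusted third party fit the prices from
randomized labels by minimizing a reweighted loss. Their main results bound
the excess risk of the fitted prices when the noise rate is known (their
Theorem~4.3) and when it is estimated from the same sample (their
Theorem~4.6). This paper gives a simpler proof of both results, for the same
estimators and under the same assumptions.

The difficulty with an estimated noise rate is that the loss being minimized
is itself random. ZLS show by Bernstein's inequality that the estimated weight
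lies in an interval. They then form the class of all losses with weights in
that interval, and apply symmetrization and McDiarmid's inequality to this
class. Two observations make that construction unnecessary. The loss is affine
in its one unknown weight, so the cost of a wrong weight can be bounded on the
sample, before any probability enters. Moreover, the estimated weight and the
empirical risk are averages over the \emph{same} independent blocks of data.
They can therefore be added block by block and controlled together.

This leads to three contributions. First, one deterministic inequality covers
both known and unknown noise rates. Second, one tail bound, proved here in a
few lines, replaces the two concentration theorems that ZLS quote. Third, the
bounds improve. The complexity term is halved in both settings. For an unknown
noise rate it involves only the original loss class, the square-root term is
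absent, and the failure probability is $\delta$ in place of $3\delta$.

Section~\ref{sec:2} identifies the earlier ideas on which the proof rests.
Section~\ref{sec:3} describes the model and the two bounds to be proved.
Section~\ref{sec:4} states the results, and Section~\ref{sec:5} concludes.
The Appendix contains all proofs.

\section{Relation to Existing Literature}
\label{sec:2}

The argument draws on work in three areas: fair pricing, learning from
corrupted labels, and concentration of suprema.

\subsection{Fairness in Insurance Pricing}

The pricing rule is due to \citet{LRTW}. The data setting, the estimators,
Procedure~\ref{proc} and Assumptions~A and~B are due to ZLS, whose paper is
the closest to this one. We refer to the version of it whose bounds are stated
in terms of Rademacher complexity. We know of no other proof of those bounds.

\subsection{Learning Under Privacy and Noise Constraints}

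Randomized response and its linear debiasing go back to \citet{Warner}.
\citet{NDRT} used such debiasing to construct unbiased losses for noisy binary
labels, and derived a Rademacher bound for known noise rates. General forms of
the correction appear in \citet{Patrini} and \citet{vRW}. ZLS follow
\citet{MOS} and first recover the conditional distributions of the data by
inverting a matrix of posterior probabilities. We use the more direct
calculation from the label-noise literature.

\subsection{Concentration of Suprema}

Bounding an expected supremum by symmetrization is standard; see \citet{BM}.
Lemma~\ref{lem:tail} is also of a classical kind. Its proof uses the device of
\citet{Yur}, in which a martingale increment is bounded by deleting one
summand; see also \citet{PS}. Part~(a) is a case of the inequality of
\citet{McD} and uses the exponential estimate of \citet{Hoe}. Part~(b) is a
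Bernstein-type bound, of which \citet{MP} give more general versions by the
entropy method. We claim none of these tools as new. Our contribution is the
reduction that lets one such bound handle the estimated weight and the sampling
error together.

\section{Pricing Framework and Problem Setup}
\label{sec:3}

This section fixes the notation and records the statements of ZLS.

\subsection{Pricing Rules}

A policyholder has non-sensitive attributes $X$, an outcome $Y$, and a
sensitive attribute $D\in\{1,\dots,K\}$, where $K\ge2$. The insurer passes on
transformed attributes $\tilde X=T(X)$. Given a hypothesis class $\cF$ and a
loss $L$ with values in $[0,M]$, the risk of the group-specific prices
$f=(f_1,\dots,f_K)\in\cF^K$ is
\[
\cR(f)=\Ex\,L\bigl(f_D(\tilde X),Y\bigr).
\]
Let $f^*$ minimize $\cR$ over $\cF^K$. The discrimination-free premium
associated with $f$ is $\sum_k f_k(\tilde X)\,\bbP^*(k)$, for a chosen
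reference distribution $\bbP^*$.

\subsection{Data Setting with Privatized Sensitive Attributes}

\begin{definition}{\bf (Randomized Response)}
Let $\pi\in(1/K,1]$ and $\bar\pi=(1-\pi)/(K-1)$. The privatized attribute $S$
satisfies
\begin{equation}
\label{eq:rr}
\bbP(S=k\mid X,Y,D)=\bar\pi+(\pi-\bar\pi)\ones\{D=k\}.
\end{equation}
\end{definition}

The data come from $n$ independent copies of $(X,Y,D,S)$, and we write
$Z_i=(\tilde X_i,Y_i,S_i)$. As the proofs of ZLS also require, feature
transformations are fixed independently of this sample, and the suprema and
minimizers below are taken to be measurable.

\begin{definition}{\bf (Corrected Loss)}
For a real number $c$, let
\begin{equation}
\label{eq:h}
h_{f,c}(\tilde x,y,s)
=c\,L\bigl(f_s(\tilde x),y\bigr)
+(1-c)\,\frac1{K-1}\sum_{k\ne s}L\bigl(f_k(\tilde x),y\bigr),
\end{equation}
and let $\hat f_c$ denote any minimizer of $\frac1n\sum_i h_{f,c}(Z_i)$ over
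$\cF^K$.
\end{definition}

The weights that match the true noise rate are%
\footnote{The formula for $C_1$ is misprinted in the statement of Theorem~4.3
of ZLS. We use the value in their Lemma~4.2 and their proofs.}
\begin{equation}
\label{eq:C}
C_1=\frac{1-\bar\pi}{\pi-\bar\pi}=\frac{\pi+K-2}{K\pi-1}\ge1,
\qquad
C_2=\frac{1-C_1}{K-1}=\frac{-\bar\pi}{\pi-\bar\pi}\le0.
\end{equation}
Write $h_f=h_{f,C_1}$ and $\cF_{LDP}=\{h_f:f\in\cF^K\}$, and put
\[
B=M\bigl(C_1+(K-1)|C_2|\bigr)=M(2C_1-1).
\]
The Rademacher complexity of a class $\mathcal H$ is
$\Re_n(\mathcal H)=\Ex\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(Z_i)$, where
the $\sigma_i$ are independent uniform signs. It is nonnegative and increases
with $\mathcal H$. An absolute value inside the supremum would only enlarge
it, so our bounds also hold under that convention.

\subsection{Inference Problem}

For a known noise rate, Theorem~4.3 of ZLS states that for $\delta\in(0,1)$,
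with probability at least $1-\delta$,
\begin{equation}
\label{eq:zls1}
\cR(\hat f_{C_1})-\cR(f^*)
\le4\Re_n(\cF_{LDP})+2B\sqrt{\frac{\ln(1/\delta)}{2n}}.
\end{equation}

For an unknown noise rate, $C_1$ is replaced by an average $\hat C_1$ of $n_1$
block estimates. These have sub-exponential norm at most $M_g$ and bias less
than $\theta$, as specified in Section~\ref{sec:4.2}. Put
$K_C=M_g+(C_1+\theta)/\ln2$ and suppose that
\begin{equation}
\label{eq:zlscond}
\theta<\te<K_C,
\qquad
n_1\ge\frac{K_C^2\ln(2/\delta)}{c_0(\te-\theta)^2},
\end{equation}
where $c_0>0$ is an unspecified absolute constant. Theorem~4.6 of ZLS states
that for $\delta\in(0,\frac13)$, with probability at least $1-3\delta$,
\begin{equation}
\label{eq:zls2}
\cR(\hat f_{\hat C_1})-\cR(f^*)
\le4\Re_n(\cF_{\te})+2(B+2M\te)\sqrt{\frac{\ln(1/\delta)}{2n}}+4M\te,
\end{equation}
where $\cF_{\te}=\{h_{f,c}:f\in\cF^K,\ 1\le c\le C_1+\te\}$ contains
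$\cF_{LDP}$. Our task is to prove \eqref{eq:zls1} and \eqref{eq:zls2}.

\section{Guarantees for Discrimination-free Pricing}
\label{sec:4}

We begin with a known noise rate. The two lemmas introduced for that case
apply unchanged when the rate is estimated.

\subsection{Pricing with Known Noise Rates}
\label{sec:4.1}

Let $g_f=h_f-h_{f^*}$, and measure the sampling error by
\[
\Phi=\sup_{f\in\cF^K}
\Bigl\{\cR(f)-\cR(f^*)-\frac1n\sum_{i=1}^n g_f(Z_i)\Bigr\}.
\]
Although $\Phi$ involves only the true weight, it controls the prices fitted
with any weight.

\begin{lemma}
\label{lem:basic}
We have $|g_f|\le B$ and $\Ex\Phi\le2\Re_n(\cF_{LDP})$. Moreover, for every
sample and every real $c$,
\begin{equation}
\label{eq:basic}
\cR(\hat f_c)-\cR(f^*)\le\Phi+2M|c-C_1|.
\end{equation}
\end{lemma}

The second lemma bounds the amount by which such a supremum exceeds its mean.
Its summands need not be centered.

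\begin{lemma}
\label{lem:tail}
Let $W_1,\dots,W_N$ be independent random real functions on $\cF^K$, let $a$
be a bounded deterministic function, and let $\kappa>0$. Set
\[
G=\sup_f\Bigl\{a(f)-\frac1N\sum_{j=1}^N W_j(f)\Bigr\},
\qquad
V_j=\frac1\kappa\sup_f|W_j(f)|.
\]
\begin{itemize}
\item[(a)] If $V_j\le1$ for all $j$, then
$\bbP(G>\Ex G+\kappa t)\le e^{-Nt^2/2}$ for $t\ge0$.
\item[(b)] If $\Ex e^{V_j}\le2$ for all $j$, then
$\bbP(G>\Ex G+\kappa t)\le e^{-Nt^2/4}$ for $0\le t\le2$.
\end{itemize}
\end{lemma}

Taking one summand for each policyholder gives the first guarantee.

\begin{theorem}
\label{thm:known}
For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cR(\hat f_{C_1})-\cR(f^*)
\le2\Re_n(\cF_{LDP})+2B\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]
In particular, \eqref{eq:zls1} holds.
\end{theorem}

\subsection{Pricing with Unknown Noise Rates}
\label{sec:4.2}

We recall how ZLS estimate $C_1$ and what they assume about the estimate.

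\begin{procedure}{\bf (Block Estimation of $C_1$)}
\label{proc}
Divide the indices $1,\dots,n$, independently of the data, into blocks
$I_1,\dots,I_{n_1}$ of size $m=n/n_1$. For a designated category $k^*$, fit
$\bbP(S=k^*\mid X)$ on block $j$ alone, and let $\hat\pi_j$ be the largest
fitted value in that block. Set
\[
\hat C_{1,j}=\frac{\hat\pi_j+K-2}{K\hat\pi_j-1},
\qquad
\hat C_1=\frac1{n_1}\sum_{j=1}^{n_1}\hat C_{1,j}.
\]
\end{procedure}

\noindent\textbf{Assumption A.} For every $j$,
$\|\hat C_{1,j}\|_{\psi_1}\le M_g$; that is,
$\Ex\exp(|\hat C_{1,j}|/M_g)\le2$.

\medskip
\noindent\textbf{Assumption B.} For every $j$,
$|\Ex\hat C_{1,j}-C_1|<\theta$.

\medskip
At $c=\hat C_1$, the right side of \eqref{eq:basic} is the larger of the two
variables $\Phi\pm2M(\hat C_1-C_1)$. Each has the form required by
Lemma~\ref{lem:tail}, with one summand for each block. This gives the second
guarantee.

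\begin{theorem}
\label{thm:unknown}
Suppose Assumptions A and B hold, and put $A=M_g+C_1/\ln2$. Let
$\delta\in(0,1)$ and $\eta>\theta$. If
$n_1\ge4A^2\ln(2/\delta)/(\eta-\theta)^2$, then with probability at least
$1-\delta$,
\[
\cR(\hat f_{\hat C_1})-\cR(f^*)\le2\Re_n(\cF_{LDP})+2M\eta.
\]
In particular, \eqref{eq:zls2} holds under \eqref{eq:zlscond} with $c_0=1$,
and hence with any smaller $c_0>0$.
\end{theorem}

\noindent\textbf{Remark 1.} No square-root term appears because the condition
on $n_1$ already pays for the sampling fluctuation. The average of $g_f$ over
a block is at most $2MC_1$ in absolute value. This accounts for the term
$C_1/\ln2$ in $A$, a term that is already present in $K_C$.

\medskip
\noindent\textbf{Remark 2.} The proof of ZLS clips $\hat C_1$ at $1$ so that
the fitted loss belongs to $\cF_{\te}$. Here clipping is optional. Replacing
$\hat C_1$ by $\max(\hat C_1,1)$ cannot increase the right side of
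\eqref{eq:basic}, which is the quantity we bound. Theorem~\ref{thm:unknown}
therefore holds for both estimators.

\medskip
\noindent\textbf{Remark 3.} Table~\ref{tab} compares the two proofs. For a
known noise rate the probabilistic argument is the standard one, and the
saving lies in the first row. For an unknown noise rate all four rows apply.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.42\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & ZLS & This paper\\
\midrule
Unbiasedness
& Bayes' rule and inversion of two matrices
& One conditional expectation\\[3pt]
Random weight
& Clipping, an enlarged class, and a second uniform convergence argument
& The pointwise bound $|h_{f,c}-h_f|\le M|c-C_1|$\\[3pt]
Concentration
& Centering and Bernstein for the weight, then McDiarmid for the risk
& Lemma~\ref{lem:tail}(b) for their signed sum\\[3pt]
Results quoted
& Bernstein, McDiarmid, symmetrization
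& Jensen, Markov\\
\bottomrule
\end{tabular}
\caption{The two proofs of \eqref{eq:zls2}.}
\label{tab}
\end{table}

\section{Conclusion}
\label{sec:5}

Both guarantees of ZLS follow from inequality \eqref{eq:basic} and a tail
bound for the supremum of an average. The independent units are policyholders
when the noise rate is known, and blocks of policyholders when it is
estimated. Beyond Assumptions A and B, the proof uses only that each
$\hat C_{1,j}$ is computed from its own block. It therefore also applies to
other block estimators that satisfy these assumptions.

\newpage
\section*{Appendix}
\appendix
\section{Proofs}

\subsection{Lemma \ref{lem:basic}}

\begin{proof}
\textbf{Step 1:} Pointwise bounds.
By \eqref{eq:h}, $h_{f,c}=cu_f+(1-c)v_f$, where $u_f$ and $v_f$ take values in
$[0,M]$. Hence $|g_f|\le MC_1+M(C_1-1)=B$ and $|h_{f,c}-h_f|\le M|c-C_1|$.
Since $\hat f_c$ is a minimizer,
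\[
\frac1n\sum_i g_{\hat f_c}(Z_i)
\le\frac1n\sum_i\bigl(h_{\hat f_c,c}-h_{f^*,c}\bigr)(Z_i)+2M|c-C_1|
\le2M|c-C_1|.
\]
Taking $f=\hat f_c$ in the definition of $\Phi$ gives \eqref{eq:basic}.

\textbf{Step 2:} The mean of $\Phi$.
By \eqref{eq:C}, the coefficient of $L(f_k(\tilde X),Y)$ in
$h_f(\tilde X,Y,S)$ is $(\ones\{S=k\}-\bar\pi)/(\pi-\bar\pi)$. By
\eqref{eq:rr}, its conditional mean given $(X,Y,D)$ is $\ones\{D=k\}$. Thus
$\Ex h_f(Z_i)=\cR(f)$. The terms of $\Phi$ involving $f^*$ can be taken
outside the supremum, and together they have mean zero. With an independent
copy $(Z_i')$ of the sample, Jensen's inequality therefore gives
\begin{align*}
\Ex\Phi
&\le\Ex\sup_f\frac1n\sum_i\bigl(h_f(Z_i')-h_f(Z_i)\bigr)\\
&=\Ex\sup_f\frac1n\sum_i\sigma_i\bigl(h_f(Z_i')-h_f(Z_i)\bigr)
\le2\Re_n(\cF_{LDP}).
\end{align*}
The equality holds because exchanging $Z_i$ and $Z_i'$ preserves the joint law.
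\end{proof}

\subsection{Lemma \ref{lem:tail}}

\begin{proof}
Write $\Ex_j$ for expectation given $W_1,\dots,W_j$. Let $G_j$ be $G$ with
$W_j$ replaced by zero, and put $U_j=(N/\kappa)\,\Ex_j[G-G_j]$. Since
$|G-G_j|\le\kappa V_j/N$, we have $|U_j|\le V_j$. By independence
$\Ex_jG_j=\Ex_{j-1}G_j$, so
\[
\frac N\kappa(G-\Ex G)
=\frac N\kappa\sum_{j=1}^N(\Ex_jG-\Ex_{j-1}G)
=\sum_{j=1}^N(U_j-\Ex_{j-1}U_j).
\]
Let $\varphi_j(\lambda)=\ln\Ex_{j-1}e^{\lambda U_j}-\lambda\Ex_{j-1}U_j$. We
bound it by $b\lambda^2$, with $b=\frac12$ in case (a) and $b=1$ in case (b).
\begin{itemize}
\item[(a)] We have $\varphi_j(0)=\varphi_j'(0)=0$ and
$\varphi_j''(\lambda)\le
\Ex_{j-1}[U_j^2e^{\lambda U_j}]/\Ex_{j-1}e^{\lambda U_j}\le1$.
Hence $\varphi_j(\lambda)\le\lambda^2/2$ for all $\lambda$.
\item[(b)] For $0\le\lambda\le1$, the exponential series gives
$e^{\lambda u}\le1+\lambda u+\lambda^2(e^{|u|}-1)$. Since
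$\Ex_{j-1}e^{|U_j|}\le\Ex e^{V_j}\le2$ and $\ln x\le x-1$, we get
$\varphi_j(\lambda)\le\lambda^2$.
\end{itemize}
Conditioning successively yields
$\Ex\exp\{\lambda N(G-\Ex G)/\kappa\}\le e^{Nb\lambda^2}$. Take
$\lambda=t/(2b)$, which is at most $1$ in case (b). Markov's inequality gives
$\bbP(G>\Ex G+\kappa t)\le e^{-Nt^2/(4b)}$.
\end{proof}

\subsection{Theorem \ref{thm:known}}

\begin{proof}
Apply Lemma~\ref{lem:tail}(a) to $G=\Phi$, with $N=n$, $W_i(f)=g_f(Z_i)$,
$\kappa=B$ and $t=\sqrt{2\ln(1/\delta)/n}$. Then use Lemma~\ref{lem:basic}
with $c=C_1$.
\end{proof}

\subsection{Theorem \ref{thm:unknown}}

\begin{proof}
Since $0\le\cR\le M$, we may assume $\eta<\frac12$. Then $t=(\eta-\theta)/A$
lies in $[0,2]$, because $A>1$. For either sign,
$G^\pm=\Phi\pm2M(\hat C_1-C_1)$ has the form in Lemma~\ref{lem:tail}, with
$N=n_1$ and
\[
a(f)=\cR(f)-\cR(f^*)\mp2MC_1,
\qquad
W_j(f)=\frac1m\sum_{i\in I_j}g_f(Z_i)\mp2M\hat C_{1,j}.
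\]
The $W_j$ are independent, since each depends only on its own block. Take
$\kappa=2MA$ and $w=M_g/A$. As $|g_f|\le B\le2MC_1$,
\[
V_j\le\frac{C_1+|\hat C_{1,j}|}{A}
=(1-w)\ln2+w\,\frac{|\hat C_{1,j}|}{M_g}.
\]
Convexity of the exponential and Assumption~A give $\Ex e^{V_j}\le2$.
Lemma~\ref{lem:basic} and Assumption~B give
$\Ex G^\pm\le2\Re_n(\cF_{LDP})+2M\theta$. By Lemma~\ref{lem:tail}(b),
\[
\bbP\bigl(G^\pm>2\Re_n(\cF_{LDP})+2M\eta\bigr)
\le\exp\Bigl(-\frac{n_1(\eta-\theta)^2}{4A^2}\Bigr)\le\frac\delta2.
\]
By \eqref{eq:basic}, the excess risk is at most $\max(G^+,G^-)$, which proves
the stated bound.

Finally, assume \eqref{eq:zlscond} with $c_0=1$ and take $\eta=2\te$. Our
condition on $n_1$ holds because $A\le K_C$ and
$\eta-\theta\ge2(\te-\theta)$. The resulting bound
$2\Re_n(\cF_{LDP})+4M\te$ is at most the right side of \eqref{eq:zls2}.
\end{proof}

\end{document}
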